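\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Strategyproof Pathways Between Convex Regions in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner builds a pathway between two regions separated by an obstacle. Agents with private locations use it to reach a destination in the other region, and travel on it costs $k<1$ per unit length. When the regions are intervals of a line, Chan, Lin, Qin and Wang minimize the social cost with a group strategyproof mechanism. That mechanism is \emph{separable}: each endpoint depends only on the reports from its own region. They leave convex regions open.

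We show that for two-dimensional convex regions and every $k\in(0,1)$, a deterministic mechanism that is separable, unanimous and strategyproof has a dictator in each populated region. We also prove an approximate version, which is uniform as $k\to0$ and assumes nothing about continuity. It implies that, in the worst case over the regions, the best social cost ratio of \emph{any} deterministic strategyproof mechanism is $\Theta(\min\{1/k,\,n/(n_2+1)\})$, where $n_2$ of the $n$ agents live in the less populated region. At $k=0$ the ratio is at most $5$. Randomization restores a constant ratio. So does a non-separable deterministic mechanism when the regions are fixed, with a constant that depends on them.
\end{abstract}

\section{Introduction}

When a flood or a bridge closure cuts one district off from another, a planner must decide where a replacement link should start and end. The right choice depends on where the residents live, and residents may misreport this to pull the link toward themselves. Chan, Lin, Qin and Wang~\cite{CLQW} formulated this as a mechanism design problem. An agent walks to the near end of the pathway, crosses it at cost $k$ per unit length, and walks on to a destination in the other region. For two intervals of a line, they minimize the social cost by running one generalized median rule for each endpoint.

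Districts are two-dimensional, and the optimization literature behind the model concerns convex polygons. Convex regions are accordingly among the open directions of~\cite{CLQW}. One might expect only a small loss there. When $k=0$, placing an endpoint is ordinary facility location, for which the coordinate-wise median is strategyproof and has a constant ratio. A small $k>0$ only adds a small, smooth, publicly known term that is the same for all agents. We show that this term changes the answer completely.

\subsection{Our Contribution}

We consider disjoint compact convex regions with nonempty interiors, holding $n_1\ge n_2$ agents. Put $n=n_1+n_2$ and
\[
\Lambda=\min\Big\{\frac1k,\ \frac{n}{n_2+1}\Big\}.
\]

Our main result is structural (Theorem~\ref{thm:main}). Let $k\in(0,1)$ and fix one endpoint. Suppose a deterministic strategyproof rule for the other endpoint lands near $x$ whenever all agents report $x$. Then it always lands near the report of one fixed agent. The tolerances do not depend on the number of agents and do not deteriorate as $k\to0$. In particular, the separable, unanimous, strategyproof mechanisms are exactly those with a dictator in each populated region (Corollary~\ref{cor:char}).

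The approximate form is what approximation bounds require. The optimal cost is positive even when all agents agree, so a good ratio does not force unanimity. A mechanism may round its output to a grid, a family of curves or a Cantor set, and it may be discontinuous. We handle all these cases with one rigidity lemma (Lemma~\ref{lem:rigid}): two agents who pull in independent directions cannot both influence the outcome locally. Its proof uses Gr\"onwall's inequality to obtain a product structure, and then the geometry of conics to rule that structure out.

The table lists the consequences for the social cost ratio of strategyproof mechanisms. Mechanisms are deterministic except in the last row, and $0<k<1$ unless stated otherwise.

\begin{center}
\begin{tabular}{llll}
\toprule
Regions & Mechanisms & Best ratio & Reference\\
\midrule
intervals of a line & all & $1$ & \cite{CLQW}\\
planar, worst case & all, $k=0$ & at most $5$ & Theorem~\ref{thm:toll}\\
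planar, worst case & all & $\Theta(\Lambda)$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
planar, worst case & anonymous, $n_2=0$, $n\ge2$ & $\Theta(1/k)$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
any fixed planar pair & separable & $\Theta(\Lambda)$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
any fixed planar pair & all & $O(1)$ & Corollary~\ref{cor:fixed}\\
planar, worst case & randomized & at most $2+k$ & Theorem~\ref{thm:rand}\\
\bottomrule
\end{tabular}
\end{center}

In the two rows for a fixed pair, the hidden constants depend on the regions. The bound $O(\Lambda)$ is achieved by ignoring all reports or by following one agent. Thus, in the worst case, no deterministic mechanism beats these two options by more than a constant factor. The lower bound for all mechanisms connects a disc to a much smaller disc, such as a town to a terminal. When the second disc is larger, the planner can move its endpoint so as to cancel the effect of $k$.

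\paragraph{Organization.} Section~\ref{sec:model} gives the model, and Section~\ref{sec:char} proves the dictatorship theorem. Section~\ref{sec:soc} derives the tight bounds. Section~\ref{sec:const} gives the mechanisms with constant ratios.

\subsection{Related Works}

\paragraph{Pathways and bridges.} Cai, Xu and Zhu~\cite{CXZ} studied optimal bridges between convex polygons without incentives. Strategic versions follow the framework of Procaccia and Tennenholtz~\cite{PT}. Besides~\cite{CLQW}, they include shortcuts on a line~\cite{CW} and bridges between parallel lines~\cite{QWLFL}. With one endpoint fixed, our problem is facility location with a location-dependent entrance fee. Ma et al.~\cite{MXBK} introduced that model on the line, where they obtain ratio $3$ for arbitrary fees.

\paragraph{Location in the plane.} For pure Euclidean distances, the unanimous, anonymous, strategyproof rules are coordinate-wise medians with phantom points~\cite{KR,PSS}. See~\cite{GH} for their ratios. Peters, van der Stel and Storcken~\cite{PSS} proved that a strategyproof rule with convex range is continuous, and Jia~\cite{Jia} extended this to all dimensions. Lemma~\ref{lem:cont} is a two-agent analogue for our costs, which we prove directly.

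\paragraph{Dictatorship theorems.} The closest result in spirit is due to Border and Jordan~\cite{BJ}: unanimous strategyproof rules are dictatorial once agents may report slightly nonseparable quadratic preferences. There the perturbation is private and enlarges the set of possible lies. Here it is public, agents report only locations, and unanimity need only hold approximately. Schummer and Vohra~\cite{SV} obtain dictators from cycles in a network. We use the standard method of option sets~\cite{BP}, and an approximate form of the familiar reduction from many agents to two (see, e.g.,~\cite{ACS}).

\section{Model}\label{sec:model}

A \emph{region} is a compact convex subset of $\mathbb R^2$ with nonempty interior, and $|\cdot|$ is the Euclidean norm. We are given disjoint regions $A,B$, destinations $t_A\in A$ and $t_B\in B$, and a factor $k\in[0,1)$. The $n_1$ agents of $N_1$ live in $A$, and the $n_2$ agents of $N_2$ live in $B$. By symmetry we assume $n_1\ge n_2\ge0$ and $n_1\ge1$. A pathway is a pair $(a,b)\in A\times B$, and
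\[
cost(a,b,x_i)=
\begin{cases}
|x_i-a|+k|a-b|+|b-t_B| & i\in N_1,\\
|x_i-b|+k|a-b|+|a-t_A| & i\in N_2.
\end{cases}
\]
These are the costs of~\cite{CLQW} when $A,B$ are replaced by intervals with $t_A=0$ and $t_B=1$.

A mechanism maps reported locations to a pathway. Each agent reports a point of her own region, and all other data are public. Mechanisms are deterministic unless stated otherwise. A mechanism is
\begin{itemize}
\item \emph{strategyproof} if no agent can lower her cost by misreporting, and \emph{group strategyproof} if no group can lower the costs of all its members;
\item \emph{anonymous} if permuting the reports within a region does not change the output;
\item \emph{unanimous} if $a=x$ whenever all of $N_1$ report $x$, and likewise for $b$ when $N_2\neq\emptyset$;
\item \emph{separable} if $a$ depends only on the reports of $N_1$, and $b$ only on those of $N_2$.
\end{itemize}
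The generalized median mechanisms of~\cite{CLQW} are separable. The social cost $SC$ is the sum of the costs, and $\OPT$ is its minimum over all pathways. A mechanism has ratio $\alpha$ if its (expected) social cost is at most $\alpha\cdot\OPT$ on every profile. The ratio for the maximum cost is defined in the same way.

\section{Characterizing Strategyproof Mechanisms}\label{sec:char}

If $b$ is fixed, an agent at $x\in A$ ranks the endpoints $a$ by
\[
c(x,a)=|x-a|+k|a-b|.
\]

\begin{definition}
A \emph{$(k,b)$-rule} is a map $f:A^m\to A$ that is strategyproof for the cost $c$. It is \emph{$h$-unanimous} if $|f(x,\dots,x)-x|\le h$ for all $x\in A$. Agent $i$ is an \emph{$\varepsilon$-dictator} if $|f(\mathbf x)-x_i|\le\varepsilon$ for all profiles $\mathbf x$. We drop the prefix when $h=0$ or $\varepsilon=0$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix disjoint regions $A,B$, and let $0<\kappa<1$ and $\varepsilon>0$. There is $h>0$ such that, for all $k\in(0,\kappa]$, $b\in B$ and $m\ge1$, every $h$-unanimous $(k,b)$-rule for $m$ agents has an $\varepsilon$-dictator.
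\end{theorem}

We first prove a local statement for arbitrary two-agent rules with $k>0$. This statement passes to limits of nearly unanimous rules, even when $k$ tends to $0$, and it forces every such limit to have a dictator.

\subsection{Basic Properties}

Write $(x,a]$ for the segment $[x,a]$ without $x$. For $x\ne a$ put
\[
e(x,a)=\frac{x-a}{|x-a|},\qquad \nu(x,a)=\nabla_a c(x,a)=k\,e(a,b)-e(x,a).
\]
Note that $1-k\le|\nu(x,a)|\le1+k$.

\begin{lemma}\label{lem:basic}
Let $k\in[0,1)$ and $b\in B$.
\begin{enumerate}
\item[(i)] The function $c(x,\cdot)$ strictly increases along every ray from $x$. If $q$ is strictly between $a$ and $a'$, then $c(x,q)<\max\{c(x,a),c(x,a')\}$.
\item[(ii)] If $a\ne a'$ and $c(x,a)\le c(x,a')$, then $c(z,a)<c(z,a')$ for all $z\in(x,a]$.
\item[(iii)] The outcome of a $(k,b)$-rule does not change when an agent moves her report along the segment to the outcome. Agents at a common location cannot gain by misreporting together.
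\item[(iv)] Fix all reports but one in a $(k,b)$-rule. If reports $x,x'$ give outcomes $a,a'$, then $c(z,a)=c(z,a')$ for some $z\in[x,x']$. If $x$ gives $a\ne x$, and reports $x_j\to x$ give outcomes $a_j\to a$ with $a_j\ne a$, then $\nu(x,a)\cdot e(a_j,a)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim holds because $k<1$. The second follows from convexity if $c(x,a)\ne c(x,a')$. Otherwise $a,a'$ are not on a common ray from $x$, so the convexity inequality for $|x-\cdot|$ is strict.

(ii) If $c(z,a')\le c(z,a)$, then
\[
c(x,a')\le|x-z|+c(z,a')\le|x-z|+c(z,a)=c(x,a)\le c(x,a').
\]
Equality gives $z\in[x,a']$. So $a,a'$ lie on one ray from $x$ and have equal cost, contradicting (i).

(iii) Each report receives its best attainable outcome, so the first claim follows from (ii). For the second, change the reports one at a time. No step lowers the common cost.

(iv) The function $c(\cdot,a)-c(\cdot,a')$ is nonpositive at $x$ and nonnegative at $x'$, which gives $z$. For the second claim we thus have $z_j\to x$ with $c(z_j,a_j)=c(z_j,a)$. Apply the mean value theorem on $[a,a_j]$ and the continuity of $\nu$ at $(x,a)$.
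\end{proof}

\subsection{Two Agents Cannot Share Control}

The next lemma assumes neither unanimity nor continuity. It is the only step that needs $k>0$. For $k=0$ its conclusion fails, because each agent can choose one coordinate.

\begin{lemma}\label{lem:rigid}
Let $k_0\in[0,1)$, $b_0\in B$, $x_0,y_0\in\inte A$ and $a_0\in A\setminus\{x_0,y_0\}$. Suppose that $\nu(x_0,a_0)$ and $\nu(y_0,a_0)$, computed for $(k_0,b_0)$, are linearly independent. Then there is $r>0$ with the following property.

Let $k\in(0,1)$ and $b\in B$ be within $r$ of $k_0$ and $b_0$. Let $X,Y,W$ be open discs of radius at most $r$ centered at $x_0,y_0,a_0$. If a two-agent $(k,b)$-rule $f$ maps $X\times Y$ into $W$, then on $X\times Y$ it depends on at most one report.
\end{lemma}

\begin{proof}
For small $r$ we have $X,Y\subseteq A$, and $W$ is at distance at least some $\rho>0$ from $X\cup Y\cup\{b\}$. The gradients of $c(x,\cdot)$ and $c(y,\cdot)$ on $W$ are close to two fixed independent vectors. So for small $r$ there is $\gamma>0$ such that
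\begin{equation}\label{eq:trans}
|c(x,a)-c(x,a')|+|c(y,a)-c(y,a')|\ge\gamma|a-a'|\qquad(x\in X,\ y\in Y,\ a,a'\in W).
\end{equation}
All reports below lie in $X$ and $Y$. Take $b$ as the origin and write $\hat a=a/|a|$. Since $W$ is convex and misses the origin, it never contains both $a$ and $-a$.

\medskip\noindent\textbf{Step 1: a product structure.} Fix $x,x'$, and put
\[
\Delta(y)=|f(x,y)-f(x',y)|,\qquad D(y)=c(y,f(x,y))-c(y,f(x',y)).
\]
Some point of $[x,x']$ is indifferent between the two outcomes. Hence \eqref{eq:trans} gives $\gamma\Delta\le|D|$, and clearly $|D|\le2\Delta$.

By strategyproofness, $c(y,f(x,y))=\min_{y'}c(y,f(x,y'))$. This function of $y$ is $1$-Lipschitz, and at each $y$ the smooth function $c(\cdot,f(x,y))$ touches it from above. Along a segment with unit direction $v$, its derivative is therefore $e(y,f(x,y))\cdot v$ almost everywhere. The same holds for $x'$. So, almost everywhere on any segment in $Y$,
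\[
|D'|\le|e(y,f(x,y))-e(y,f(x',y))|\le\frac{2\Delta}{\rho}\le\frac{2}{\rho\gamma}|D|.
\]
Gr\"onwall's inequality now gives a constant $K$ with
\begin{equation}\label{eq:gron}
|f(x,y')-f(x',y')|\le K\,|f(x,y)-f(x',y)|\qquad\text{for all }x,x',y,y'.
\end{equation}
Write $x\sim x'$ if $f(x,y)=f(x',y)$ for one $y$, and hence for all $y$. Exchanging the agents gives the analogous inequality and an equivalence relation on $Y$. Suppose for contradiction that $X$ and $Y$ each have at least two classes.

We note that there is \emph{no swap}: if $x\not\sim x'$, we cannot have both $f(x,y')=f(x',y)$ and $f(x',y')=f(x,y)$. Otherwise $y$ would weakly prefer each of the two outcomes to the other, so $D(y)=0<\Delta(y)$.

\medskip\noindent\textbf{Step 2: the shape of the classes.} Call $x$ \emph{regular} if
\begin{itemize}
\item all outcomes $f(x,y)$, $y\in Y$, lie on one ray from $x$, and
\item there are $x_j\to x$ with $x_j\not\sim x$ and $f(x_j,y)\to f(x,y)$ for every $y$.
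\end{itemize}
We claim that $X$ satisfies one of the following.
\begin{enumerate}
\item[(R)] Infinitely many classes contain a regular point.
\item[(M)] There are $x\not\sim x'$ and a reflection $\sigma$ in a line through the origin with $f(x',y)=\sigma f(x,y)$ for all $y$.
\end{enumerate}
By Lemma~\ref{lem:basic}(iii), the class of $x$ contains $[x,f(x,y)]\cap X$ for every $y$.

Suppose first that there are uncountably many classes. If $a=f(x,y)$ and $a'=f(x,y')$ are not on one ray from $x$, then $x,a,a'$ are not collinear, because $x\notin W$. Moving a little from $x$ toward $a$ and then a little toward $a'$, we sweep out an open subset of the class of $x$. Only countably many classes contain an open set. Choose one point $x$ from each remaining class. These points satisfy the first condition of regularity. The pairs $(x,f(x,y_0))$ form an uncountable subset of $\mathbb R^4$, so only countably many of them are isolated. By \eqref{eq:gron}, all the others give regular points. Thus (R) holds.

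Suppose next that there are countably many classes. Let $Z$ be the set of points of $X$ that lie in the closures of two different classes. If $Z$ were countable, then $X\setminus Z$ would be path-connected. It would also meet every class, since every class contains a segment. A path in $X\setminus Z$ between two classes would then partition $[0,1]$ into countably many closed sets, at least two of them nonempty. No such partition exists, by Sierpi\'nski's theorem~\cite{Sier}. So $Z$ is uncountable, and there are $x\not\sim x'$ whose classes have an infinite set $Z_0$ of common closure points.

Fix $y$, and let $a=f(x,y)$ and $a'=f(x',y)$. By strategyproofness, $Z_0$ lies in the indifference curve
\[
H(y)=\{z:\ |z-a|-|z-a'|=k(|a'|-|a|)\}.
\]
Since $0<k<1$, this is a branch of a nondegenerate hyperbola with foci $a,a'$ if $|a|\ne|a'|$. Otherwise it is the perpendicular bisector of $a,a'$, and it passes through the origin.

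Take $y'\not\sim y$. The pair $\{f(x,y'),f(x',y')\}$ differs from $\{a,a'\}$, because $f(x,y')\ne a$ and there is no swap. A hyperbola determines its foci, and it meets a line or a different hyperbola in finitely many points. As $Z_0\subseteq H(y)\cap H(y')$, the curve $H(y)$ must be a line. It is the line containing $Z_0$, so it does not depend on $y$. Thus (M) holds.

The same alternatives hold for $Y$.

\medskip\noindent\textbf{Step 3: every combination is impossible.}

\emph{Case 1: both $X$ and $Y$ satisfy (M)}, with data $x,x',\sigma$ and $y,y',\tau$. Let $a=f(x,y)$. Then $\sigma\tau a=f(x',y')=\tau\sigma a$, so the rotation $(\sigma\tau)^2$ fixes $a\ne0$. Hence $\sigma\tau=\pm I$. If $\sigma\tau=-I$, then $a,-a\in W$. If $\sigma\tau=I$, then $\sigma=\tau$ and we have a swap. Both are impossible.

\emph{Case 2: one satisfies (M) and the other (R).} Say $X$ satisfies (M) with data $x,x',\sigma$. Take a regular $y$ with its sequence $y_j$, and let $a=f(x,y)$. The distinct points $a$ and $\sigma a$ lie on one ray from $y$. So $w=e(y,a)=e(y,\sigma a)$ satisfies $\sigma w=-w$. Let $u$ be a limit point of the unit vectors $e(f(x,y_j),a)$. Apply Lemma~\ref{lem:basic}(iv) to the second agent at $(x,y)$ and at $(x',y)$. This gives
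\[
(k\hat a-w)\cdot u=0,\qquad 0=(k\sigma\hat a-w)\cdot\sigma u=(k\hat a+w)\cdot u.
\]
Since $k>0$, both $a$ and $w$ are perpendicular to $u$. They are therefore parallel, so $\sigma a=-a$. Again $a,-a\in W$.

\emph{Case 3: both satisfy (R).} Fix a regular $x$. The vector $v=e(x,f(x,y))$ does not depend on $y$. For a regular $y$, put $a=f(x,y)$ and $w=e(y,a)$. All points $f(x_j,y)$ lie on the ray from $y$ through $a$, so Lemma~\ref{lem:basic}(iv) gives $(k\hat a-v)\cdot w=0$. Symmetrically, $(k\hat a-w)\cdot v=0$. Thus $\hat a\cdot v$ and $\hat a\cdot w$ have a common value $s$, and $v\cdot w=ks$.

By \eqref{eq:trans}, the gradients $\nu(x,a)$ and $\nu(y,a)$ are independent, so $v\ne w$. Hence $v,w$ are mirror images in the line spanned by $\hat a$, and $v\cdot w=2s^2-1$. We obtain
\[
2s^2-ks-1=0.
\]
This equation has two roots, and neither is $\pm1$ because $k<1$. But as $y$ varies over regular points, $a$ takes infinitely many values on a fixed line with direction $v$. On that line, $\hat a\cdot v$ is injective if the line misses the origin, and equals $\pm1$ otherwise. This is a contradiction.
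\end{proof}

\subsection{Unanimous Rules for Two Agents}

In this subsection $k\in[0,1)$, so $k=0$ is allowed, and $g$ is a unanimous two-agent $(k,b)$-rule. Its option sets are
\[
M_1(y)=\{g(x,y):x\in A\},\qquad M_2(x)=\{g(x,y):y\in A\}.
\]
If $a$ is in the closure of $M_1(y)$, then strategyproofness gives $c(a,g(a,y))\le c(a,a)$, so $g(a,y)=a$. Hence $M_1(y)$ is closed and equals $\{a:g(a,y)=a\}$. By unanimity it contains $y$. The same statements hold for $M_2$.

\begin{lemma}\label{lem:cont}
The rule $g$ is continuous.
\end{lemma}

\begin{proof}
\textbf{Step 1: the option sets vary continuously.} Let $x_j,x_j'\to x$, and let $a_j\in M_2(x_j)$ converge to $a$. We claim that $p_j=g(x_j',a_j)$ converges to $a$. Pass to a subsequence with $p_j\to p$, and let $q_j$ be the midpoint of $a_j$ and $p_j$. Since $g(x_j,a_j)=a_j$, we have $c(x_j,a_j)\le c(x_j,p_j)$. By Lemma~\ref{lem:basic}(iii), $g(x_j',q_j)=p_j$. Since $q_j\in M_1(q_j)$, we get $c(x_j',p_j)\le c(x_j',q_j)$. In the limit,
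\[
c(x,a)\le c(x,p)\le c\big(x,\tfrac{a+p}{2}\big),
\]
so $p=a$ by Lemma~\ref{lem:basic}(i).

Taking $x_j'=x$ shows that limits of points of $M_2(x_j)$ lie in $M_2(x)$. Taking $x_j=x$ and $a_j=a$ shows that every point of $M_2(x)$ is a limit of points of $M_2(x_j')$. The same holds for $M_1$. Consequently:
\begin{quote}
$(*)$ If $(x_j,y_j)\to(x,y)$, then every limit point of $g(x_j,y_j)$ is a best point of $M_1(y)$ for $x$ and a best point of $M_2(x)$ for $y$.
\end{quote}

\noindent\textbf{Step 2: the geometry of a discontinuity.} Suppose that such a limit point $a'$ differs from $a=g(x,y)$. Both agents are indifferent between $a$ and $a'$, so $x,y\notin\{a,a'\}$. Let $T_x$ and $T_y$ be the convex hulls of $\{x,a,a'\}$ and $\{y,a,a'\}$. By convexity and Lemma~\ref{lem:basic}(i), $x$ strictly prefers every point of $T_x\setminus\{a,a'\}$ to $a$, and likewise for $y$ and $T_y$. Since $y\in M_1(y)$ and $x\in M_2(x)$, we get $y\notin T_x$ and $x\notin T_y$.

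An indifferent point on the line $aa'$ lies between $a$ and $a'$, so neither $x$ nor $y$ is on that line. Suppose they are on the same side of it. As neither lies in the other's triangle, $(x,a]$ meets $(y,a']$, or $(x,a']$ meets $(y,a]$. By Lemma~\ref{lem:basic}(ii), the common point strictly prefers each of $a,a'$ to the other, which is absurd. So $x,y$ are on opposite sides, and $Q=T_x\cup T_y$ is the quadrilateral $x\,a\,y\,a'$.

\medskip\noindent\textbf{Step 3: a contradiction.} Take $y'\in(y,a']$ close to $y$, and let $p=g(a,y')$. By Step 1, $p\to a$ as $y'\to y$. By Lemma~\ref{lem:basic}(ii), $a'$ is the unique best point of $M_2(x)$ for $y'$, so $g(x,y')=a'$. Also $g(a,y)=a$. Since $p\in M_1(y')\cap M_2(a)$, it follows that
\begin{equation}\label{eq:p}
c(x,p)\ge c(x,a')=c(x,a),\qquad c(y,p)\ge c(y,a).
\end{equation}
If $p=a$, then $a$ is a best point of $M_1(y')$ for $x$, so $g(z,y')=a$ for all $z\in(x,a]$. Then $(*)$ makes $a$ a best point of $M_2(x)$ for $y'$, contradicting uniqueness. So $p\notin\{a,a'\}$ for $y'$ close to $y$, and \eqref{eq:p} gives $p\notin Q$.

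Because $p$ is close to $a$, the segment $[y',p]$ starts into the interior of $T_y$ and never returns to the line $ya'$. It is close to $[y,a]$, so it misses $[x,a']$. It must therefore leave $Q$ at a point $z\in(x,a]\cup(y,a]$. By \eqref{eq:p} and Lemma~\ref{lem:basic}(ii), $z$ strictly prefers $a$ to $p$. But $g(a,z)=p$ by Lemma~\ref{lem:basic}(iii), and $a\in M_2(a)$. This contradicts strategyproofness.
\end{proof}

Call a profile $(x,y)$ with outcome $a=g(x,y)$ \emph{transversal} if $x,y,a\in\inte A$, $a\notin\{x,y\}$, and $\nu(x,a),\nu(y,a)$ are linearly independent.

\begin{lemma}\label{lem:global}
Suppose that every transversal profile has a neighborhood $X\times Y$ on which $g$ depends on at most one report. Then $g$ has a dictator.
\end{lemma}

\begin{proof}
\textbf{Step 1: no profile is transversal.} Say that agent 1 is \emph{active} at $(x,y)$ if $g(\cdot,y)$ is not constant on any neighborhood of $x$, and similarly for agent 2.

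Let $(x,y)$ be transversal with outcome $a$. The vector $\nu(y',a)$ is parallel to $\nu(x,a)$ exactly when $e(y',a)$ lies on the line through $k\,e(a,b)$ and $e(x,a)$. This line meets the unit circle twice. So these $y'$ form two rays from $a$, one of which passes through $x$. The rays cut $\inte A$ into two connected open sets, each with $x$ on its boundary. Let $\Sigma$ be the one containing $y$. Since $g$ is continuous and $g(x,x)=x\ne a$, the set
\[
E=\{y'\in\Sigma: g(x,y')=a\}
\]
is a nonempty, proper, relatively closed subset of $\Sigma$. For each $y'\in E$, the profile $(x,y')$ is transversal.

Let $S$ be the set of $y'\in E$ such that agent 1 is active at $(x,y')$. If $y''\in\Sigma$ is in the closure of $S$, then $y''\in E$, so $(x,y'')$ has a neighborhood $X\times Y$ as in the hypothesis. Since $Y$ meets $S$, the rule depends only on the first report there, and so $Y\cap\Sigma\subseteq S$. Thus $S$ is open and closed in $\Sigma$. As $S\ne\Sigma$, it is empty.

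So agent 1 is inactive at every transversal profile, and by symmetry so is agent 2. But then $E$ is open, contradicting the connectedness of $\Sigma$.

\medskip\noindent\textbf{Step 2: if $x,a\in\inte A$ are distinct and $g(x,a)=a$, then $g(\cdot,a)\equiv a$.} Suppose that there are $x_j\to x$ with $p_j=g(x_j,a)\ne a$. Then $p_j\to a$. The profile $(x_j,a)$ is not transversal, so for large $j$ we have $\nu(x_j,p_j)=\mu_j\nu(a,p_j)$ with $|\mu_j|\ge\frac{1-k}{1+k}$. Since $|\nu(a,p_j)\cdot e(a,p_j)|\ge1-k$, we obtain
\[
|\nu(x_j,p_j)\cdot e(a,p_j)|\ge\frac{(1-k)^2}{1+k}.
\]
This contradicts Lemma~\ref{lem:basic}(iv). Hence $\{x':g(x',a)=a\}$ is open and closed in the connected set $(\inte A)\setminus\{a\}$. The claim follows by continuity.

\medskip\noindent\textbf{Step 3: one agent always wins.} Consider the closed sets
\[
A_1=\{a:g(a,\cdot)\equiv a\},\qquad A_2=\{a:g(\cdot,a)\equiv a\}.
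\]
Suppose $x\ne y$ and $a=g(x,y)$ all lie in $\inte A$. If $a\ne x$, then $g(x,a)=a$ by Lemma~\ref{lem:basic}(iii), so $a\in A_2$ by Step 2. Otherwise $a\ne y$, and $a\in A_1$ by symmetry. By continuity and unanimity, such outcomes $a$ are dense in $A$. So $A=A_1\cup A_2$. Any $a_1\in A_1$ and $a_2\in A_2$ satisfy $a_1=g(a_1,a_2)=a_2$. Since $A$ is not a single point, one of the two sets is empty and the other is $A$.
\end{proof}

\subsection{The Dictatorship Theorem}

To take pointwise limits of discontinuous rules, we fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Every sequence in a compact set has a limit along $\mathcal U$. These limits commute with continuous maps and preserve weak inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Two agents.} Suppose the claim fails for $m=2$. Then there are $(1/j)$-unanimous $(k_j,b_j)$-rules $f_j$ with $k_j\in(0,\kappa]$ and no $\varepsilon$-dictator. We may assume $(k_j,b_j)\to(k_0,b_0)$. The pointwise limit $g=\lim_{\mathcal U}f_j$ is a unanimous $(k_0,b_0)$-rule, and it is continuous by Lemma~\ref{lem:cont}.

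We show that a subsequence converges uniformly. Choose $(x_j,y_j)$ at which $|f_j-g|$ is at least half its supremum, and let $(x,y)=\lim_{\mathcal U}(x_j,y_j)$. Let $\phi_j:A\to A$ send $x$ to $x_j$ and fix all other points. Let $\psi_j$ do the same for $y$ and $y_j$. Define
\[
g'(z,w)=\lim\nolimits_{\mathcal U}f_j(\phi_j(z),\psi_j(w)).
\]
The incentive constraints pass to the limit, so $g'$ is a $(k_0,b_0)$-rule. Under $f_j$, agent 1 can copy the report $\psi_j(z)$ and obtain an outcome within $1/j$ of it. In the limit this gives $c(z,g'(z,z))\le c(z,z)$, so $g'$ is unanimous and hence continuous. It agrees with $g$ whenever $z\ne x$ and $w\ne y$, so $g'=g$. Therefore $\lim_{\mathcal U}f_j(x_j,y_j)=g(x,y)=\lim_{\mathcal U}g(x_j,y_j)$, and $\lim_{\mathcal U}\sup|f_j-g|=0$. We pass to a uniformly convergent subsequence.

Let $(x_0,y_0)$ be a transversal profile of $g$ with outcome $a_0$. Take $r$ from Lemma~\ref{lem:rigid}, and let $W$ be the disc of radius $r$ about $a_0$. For small enough discs $X,Y$ about $x_0,y_0$, we have $f_j(X\times Y)\subseteq W$ for all large $j$. Since $k_j>0$, Lemma~\ref{lem:rigid} shows that each such $f_j$ depends on at most one report on $X\times Y$. Infinitely many of them ignore the same report, so $g$ ignores it too. By Lemma~\ref{lem:global}, $g$ has a dictator. That agent is an $\varepsilon$-dictator of $f_j$ for large $j$, a contradiction.

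\medskip\noindent\textbf{Any number of agents.} Let $\eta(\varepsilon)\le\varepsilon$ be a value of $h$ that works for two agents. We may assume $2\varepsilon<\diam A$. Put $h_1=\eta(\varepsilon)$ and $h=\eta(h_1)$, and let $f$ be an $h$-unanimous rule.

Call a nonempty set $S$ of agents \emph{decisive} if, for all $x,y$, the outcome is within $h_1$ of $x$ when $S$ reports $x$ and all others report $y$. The set of all agents is decisive. By Lemma~\ref{lem:basic}(iii), a group with a common report can be treated as a single agent. So for every nonempty proper subset $S$, either $S$ or its complement is decisive.

Take a minimal decisive set $S$, and suppose it splits into nonempty sets $S_1,S_2$. Let $x,z$ be the ends of a diameter of $A$, and fix all reports outside $S$ at $z$. The resulting two-agent rule for $S_1,S_2$ is $h_1$-unanimous, so it has an $\varepsilon$-dictator, say $S_1$. When $S_1$ reports $x$ and all others report $z$, the outcome is thus within $\varepsilon$ of $x$. By minimality $S_1$ is not decisive, so its complement is, and the same outcome is within $h_1$ of $z$. This contradicts $2\varepsilon<\diam A$. Hence $S=\{i\}$ for some $i$.

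Finally, take any profile, with outcome $a$. Move all agents other than $i$ to $a$, one at a time. The outcome stays at $a$ by Lemma~\ref{lem:basic}(iii), so $|a-x_i|\le h_1\le\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:char}
Let $A,B$ be any disjoint regions, and let $k\in(0,1)$.
\begin{enumerate}
\item[(a)] A separable unanimous mechanism is strategyproof if and only if $a$ is always the report of one fixed agent of $N_1$ and, when $N_2\ne\emptyset$, $b$ is always the report of one fixed agent of $N_2$.
\item[(b)] If $N_2=\emptyset$, every Pareto efficient strategyproof mechanism returns $(x_i,t_B)$ for one fixed agent $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Fixing the reports of $N_2$ fixes $b$, and then $a$ is a unanimous $(k,b)$-rule. It has an $\varepsilon$-dictator for every $\varepsilon>0$. There are finitely many agents, so it has a dictator. The endpoint $b$ is symmetric. Conversely, each dictator receives her best endpoint given the other endpoint, and nobody else has any influence.

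(b) For any $a$, all agents strictly prefer $b=t_B$ to every other $b$. So an efficient mechanism is separable with $b=t_B$. It is also unanimous, and (a) applies.
\end{proof}

\section{Social Cost}\label{sec:soc}

\subsection{Lower Bounds}

\begin{lemma}\label{lem:bad}
For any disjoint regions $A,B$ there is $\beta>0$ with the following property. For $k\in(0,\frac12]$, $b\in B$ and $m\ge2$, every $(k,b)$-rule has a profile in which all but at most one agent report the same point $x$, and the outcome is at distance more than $\beta$ from $x$. If the rule is anonymous, there is such a profile in which all agents report $x$.
\end{lemma}

\begin{proof}
Take $h$ from Theorem~\ref{thm:main} with $\kappa=\frac12$ and $\varepsilon=\frac13\diam A$, and put $\beta=\min\{h,\varepsilon\}$. If the rule is not $h$-unanimous, we are done. Otherwise it has an $\varepsilon$-dictator. Place her at one end of a diameter and everyone else at the other end $x$. The outcome is then at least $2\varepsilon$ from $x$. In particular the other agents are not $\varepsilon$-dictators, so this second case cannot occur for an anonymous rule.
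\end{proof}

Let $A^\circ$ be the closed unit disc centered at $(3,0)$. For $0<\delta\le1$, let $B_\delta$ be the closed disc of radius $\delta$ centered at the origin. Their centers serve as destinations.

\begin{theorem}\label{thm:lower}
Let $k\in(0,1)$.
\begin{enumerate}
\item[(a)] For any disjoint regions $A,B$, every separable strategyproof mechanism has social cost ratio at least $\lambda_{A,B}\Lambda$, where $\lambda_{A,B}>0$ depends only on the regions.
\end{enumerate}
There is also an absolute constant $\lambda>0$ such that the following hold on $A^\circ,B_\delta$ whenever $\delta$ is small enough in terms of $k$ and $n$.
\begin{enumerate}
\item[(b)] Every deterministic strategyproof mechanism has social cost ratio at least $\lambda\Lambda$.
\item[(c)] If $n_2=0$ and $n\ge2$, every anonymous deterministic strategyproof mechanism has ratio at least $\lambda/k$, for both the social cost and the maximum cost.
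\end{enumerate}
\end{theorem}

\begin{proof}
Every ratio is at least $1$. Taking the constants to be at most $\frac12$, we may therefore assume $k\le\frac12$ and $n_1\ge2$.

(a) Let $d=\diam(A\cup B)$, and take $\beta$ from Lemma~\ref{lem:bad}. Call a profile \emph{bad} if all but at most one agent of $N_1$ are at a point $x$, and the mechanism chooses $a$ with $|a-x|>\beta$. On a bad profile, the social cost is at least $(n_1-1)\beta\ge n\beta/4$. Under the pathway $(x,t_B)$, each agent at $x$ pays at most $kd$ and every other agent pays at most $3d$. So
\[
\OPT\le nkd+3d(n_2+1)\le\frac{4dn}{\Lambda},
\]
and the ratio is at least $\beta\Lambda/(16d)$. A separable mechanism becomes a $(k,b)$-rule once the reports of $N_2$ are fixed, so it has a bad profile.

(b) Use the values of $\beta$ and $d=5$ that belong to the pair $A^\circ,B_1$. It suffices to show that for small $\delta$ every strategyproof mechanism has a bad profile. Otherwise there are $\delta_j\to0$ and strategyproof mechanisms $(a_j,b_j)$ on $A^\circ,B_{\delta_j}$ without bad profiles. Fix the reports of $N_2$ at the origin, and let $f=\lim_{\mathcal U}a_j$ pointwise. Since $|b_j|\le\delta_j$, the incentive constraints of $N_1$ show in the limit that $f$ is a $(k,0)$-rule. Lemma~\ref{lem:bad} gives a profile with $|f(\mathbf x)-x|>\beta$. The same strict inequality holds for some $a_j$, a contradiction.

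(c) A limit of anonymous mechanisms is anonymous, so the argument for (b) gives a bad profile with all agents at $x$. Every agent then pays more than $\beta$, whereas $(x,t_B)$ costs each at most $5k$.
\end{proof}

\subsection{A Matching Mechanism}

Let $(a^*,b^*)$ be an optimal pathway. Every cost is $(1+k)$-Lipschitz in each endpoint, so
\begin{equation}\label{eq:lip}
SC(a,b)\le\OPT+(1+k)\,n\,\big(|a-a^*|+|b-b^*|\big).
\end{equation}
We also have
\begin{equation}\label{eq:opt}
\OPT\ge\sum_{i\in N_1}|x_i-a^*|+nk|a^*-b^*|+n_1|b^*-t_B|+n_2|a^*-t_A|.
\end{equation}
Let $\pi$ be the point of $A$ nearest to $t_B$.

\begin{mechanism}[\textsc{Anchor}]
Set $b=t_B$. If $\Lambda=1/k$, set $a=\pi$. Otherwise, set $a=t_A$ if $n_2\ge1$, and $a=x_1$ if $n_2=0$.
\end{mechanism}

\begin{theorem}\label{thm:upper}
For all regions and $k\in(0,1)$, \textsc{Anchor} is separable and group strategyproof, and its social cost ratio is at most $4\Lambda+9$. The constant mechanism $(\pi,t_B)$, which is anonymous, has social cost ratio at most $2/k+9$.
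\end{theorem}

\begin{proof}
The output is either constant or the best pathway for the only agent who can affect it. So no group can gain.

Since $n\le2n_1$, inequality \eqref{eq:opt} gives $n|t_B-b^*|\le2\,\OPT$. Projection onto $A$ does not increase distances, so $|\pi-a^*|\le|t_B-a^*|\le|a^*-b^*|+|b^*-t_B|$. The three choices of $a$ therefore satisfy, respectively,
\[
n|\pi-a^*|\le\Big(\frac1k+2\Big)\OPT,\qquad
n|t_A-a^*|\le\frac{2n}{n_2+1}\OPT,\qquad
n|x_1-a^*|\le n\,\OPT.
\]
Substituting into \eqref{eq:lip} with $1+k\le2$ gives both bounds.
\end{proof}

\begin{remark}
The worst-case bound $\Theta(\Lambda)$ also holds in every higher dimension. Theorem~\ref{thm:upper} does not use planarity. In Theorem~\ref{thm:lower}(b), give $A^\circ$ thickness $\delta$ in the extra coordinates, replace $B_\delta$ by a ball, and restrict the reports to the original disc. The limit is again a planar $(k,0)$-rule.
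\end{remark}

\section{Constant Ratios by Tolls or Randomization}\label{sec:const}

\subsection{Deterministic Mechanisms}

All agents of $N_1$ pay the same amount $k|a-b|+|b-t_B|$ after reaching $a$. By moving $b$ away from $t_B$, the planner can make this amount independent of $a$. The wasted distance acts as a toll, in the spirit of money burning~\cite{HR}. Let $d_{\min}$ and $d_{\max}$ be the least and greatest distances from $t_B$ to a point of $A$.

\begin{mechanism}[\textsc{TollMedian}]
Assume that $B$ contains a point $\bar b$ with $|\bar b-t_B|\ge kd_{\max}$. Let $a$ be the coordinate-wise median of the reports of $N_1$, with $t_A$ added if $n_1$ is even. Let $b\in[t_B,\bar b]$ be the point with $k|a-b|+|b-t_B|=kd_{\max}$.
\end{mechanism}

\begin{theorem}\label{thm:toll}
Whenever $\bar b$ exists, \textsc{TollMedian} is anonymous and strategyproof, and its social cost ratio is at most $9+4d_{\max}/d_{\min}$. For $k=0$ it applies to all regions and has ratio at most $5$.
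\end{theorem}

\begin{proof}
The median is taken over an odd number of points of $A$. Any two majorities intersect, so each closed axis-parallel quadrant at $a$ contains one of these points. Hence $a$ is in their convex hull, and $a\in A$. Along $[t_B,\bar b]$, the quantity $k|a-b|+|b-t_B|$ strictly increases from at most $kd_{\max}$ to at least $kd_{\max}$. So $b$ is well defined.

Anonymity is clear. An agent of $N_1$ pays $|x_i-a|+kd_{\max}$, and no misreport brings either coordinate of $a$ closer to hers. The reports of $N_2$ are ignored. So the mechanism is strategyproof.

In each coordinate, at least $n_1/2$ reports are at least as far from $a^*$ as $a$ is. The triangle inequality then gives $|a-a^*|\le\frac2{n_1}\sum_{i\in N_1}|x_i-a^*|$. By \eqref{eq:opt},
\[
n\big(|a-a^*|+|t_B-b^*|\big)\le4\,\OPT.
\]
Every agent of $N_1$ pays at least $kd_{\min}$ under any pathway, so $n|b-t_B|\le nkd_{\max}\le2(d_{\max}/d_{\min})\OPT$. Now \eqref{eq:lip} gives the first bound. For $k=0$ we have $b=t_B$, and \eqref{eq:lip} gives $5$.
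\end{proof}

\begin{corollary}\label{cor:fixed}
For any fixed pair of regions and all $k\in[0,1)$, $n_1$ and $n_2$, there is an anonymous deterministic strategyproof mechanism whose social cost ratio is bounded by a constant depending only on the regions.
\end{corollary}

\begin{proof}
Use \textsc{TollMedian} if $2kd_{\max}\le\diam B$, and the constant mechanism $(\pi,t_B)$ otherwise.
\end{proof}

Together with Theorem~\ref{thm:lower}(a), this shows that separability costs an unbounded factor on every pair of planar regions, although it costs nothing on the line. On $A^\circ,B_\delta$, the best ratio falls from $\Theta(\Lambda)$ for very small $\delta$ to at most $17$ for $\delta\ge4k$.

\begin{remark}
On the line, the same construction returns the median $a$ of $N_1$ and $b=1-ka/(1-k)$, which is feasible for small $k>0$. It is anonymous and strategyproof but not separable. So the ``only if'' direction of the generalized median characterization in~\cite[Corollary~1]{CLQW} needs an additional assumption. None of our proofs uses that characterization.
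\end{remark}

\subsection{Randomized Mechanisms}

The classical random dictatorship avoids the lower bound on all regions.

\begin{mechanism}[\textsc{RandPeak}]
Choose an agent $i$ uniformly at random. Return $(x_i,t_B)$ if $i\in N_1$, and $(t_A,x_i)$ if $i\in N_2$.
\end{mechanism}

\begin{theorem}\label{thm:rand}
For all regions and $k\in[0,1)$, \textsc{RandPeak} is strategyproof for every realization of its random choice, and its social cost ratio is at most $2+k$.
\end{theorem}

\begin{proof}
The chosen agent receives her best pathway, and the other reports are ignored. If agent $i$ is chosen, then $|a-a^*|+|b-b^*|\le cost(a^*,b^*,x_i)$. The expectation of the right side is $\OPT/n$, so \eqref{eq:lip} gives the bound.
\end{proof}

\section{Conclusion}

For convex regions in the plane and any $k\in(0,1)$, the separable, unanimous, strategyproof mechanisms have a dictator in each populated region. The approximate version of this fact determines the worst-case deterministic social cost ratio up to a constant factor.

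Several questions remain. Our lower bounds use compactness, so they give no explicit value for $\lambda$ or for the admissible $\delta$. In particular, we do not know whether Theorem~\ref{thm:lower}(b) holds for all $\delta$ up to a constant multiple of $k$, which would match \textsc{TollMedian}. It is also open to characterize the non-separable mechanisms and to find the best randomized ratio.

\end{document}
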